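\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\wb}{\overline w}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{law}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}{Example}

\title{Limit Law of the Stochastic Proximal Gradient Algorithm\\
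for Strongly Convex Problems with a Semialgebraic Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stochastic proximal gradient algorithm for a strongly convex problem in
$\RR^d$, with i.i.d.\ samples, finite variance, and step-sizes $\gamma_n=cn^{-\theta}$,
$0<\theta\le1$ ($c$ large enough if $\theta=1$). The smooth term is twice differentiable at
the solution, and the gradient estimates are mean square continuous there. We prove that, for
\emph{every} convex semialgebraic regularizer, the error of the iterates divided by
$\sqrt{\gamma_n}$ has a limit law. No strict complementarity, constraint qualification or
active manifold is required. The limit is determined by a multiscale blow-up of the objective,
and in general not by its second order expansion. For the group Lasso, the noise creates a
logarithmic barrier at degenerate groups. For a maximum of three polynomials, the limit is not
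Gaussian and depends on more than the covariance of the noise. For $\theta<1$, a single run
gives asymptotically valid confidence regions.
\end{abstract}

\section{Introduction}

Proximal gradient algorithms minimize the sum of a smooth convex function and a nonsmooth one
by alternating a gradient step and a proximal step. In statistical learning the gradient is
known only through samples, which leads to the stochastic proximal gradient (SPG) algorithm.
Rosasco, Villa and V\~u \cite{RVV} proved that, on strongly convex problems and with suitable
step-sizes $\gamma_n$, its iterates satisfy $\E\|w_n-\wb\|^2=O(\gamma_n)$. They recommended the
iterates rather than their averages, since it is the proximal step that produces sparsity.

In this paper we ask for the distribution behind this bound. Without a nonsmooth term,
$(w_n-\wb)/\sqrt{\gamma_n}$ is asymptotically Gaussian. With a nonsmooth term, the solution
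typically lies on a singularity of the objective, and the noise keeps moving the iterates
across it. We show that a limit law still exists, whatever the singularity, provided the
dimension is finite and the nonsmooth term is semialgebraic.

\subsection{Contribution and Previous Work}

Asymptotic normality for smooth problems is classical, both for the iterates \cite{Sacks,Fabian}
and for their averages \cite{PJ}. Duchi and Ruan \cite{DR} studied smooth constraints under
strict complementarity and a constraint qualification. The closest work to ours is by Davis,
Drusvyatskiy and Jiang \cite{DDJ}, who proved asymptotic normality of averaged forward-backward
iterates when the solution lies on an active manifold satisfying suitable regularity
conditions. Their framework allows nonconvex problems, which we do not treat. The functional
limit theorem of \cite{FB} assumes a growth bound on the subgradients that excludes a kink of
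the objective at the solution. Non-Gaussian limits are known in particular settings. Buche and
Kushner \cite{BK} obtained reflected linear diffusions for projections onto simple constraint
sets. Zhang, Huo, Chen and Xie \cite{ZHCX} obtained a steady-state limit, and a bias of order
$\sqrt\gamma$, for nonsmooth contractive maps. Their mean field is Lipschitz continuous, which
the subdifferential of a regularizer is not. It is also known that SPG may fail to identify the
support of the solution \cite{LW,PLS}.

Under the conditions of Section~\ref{s:setting} we prove the following.
\begin{enumerate}
\item For every convex semialgebraic regularizer, $(w_n-\wb)/\sqrt{\gamma_n}$ converges in law,
together with its second moments (Theorem~\ref{t:main}). This includes $\gamma_n=c/n$ with $c$
above the classical threshold, where the normalization is $\sqrt n$. For bounded noise we
characterize the limit by a variational inequality (Theorem~\ref{t:char}). For other noise it is
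determined by continuity.
\item For step-sizes decreasing more slowly than $1/n$, the limit can be estimated from one run.
This gives confidence regions that need no knowledge of the active structure
(Corollary~\ref{c:run}).
\item The limit law of empirical minimizers is governed by a generalized second derivative of
the objective and by the covariance of the noise \cite{KR}. For SPG these data do not suffice.
For the group Lasso an additional logarithmic barrier appears (Theorem~\ref{t:group}). For a
simple function of two variables, noises with the same covariance give different limits
(Theorem~\ref{t:nonuniv}).
\end{enumerate}

The difficulty is that the iterates fluctuate on several scales between $\gamma_n$ and
$\sqrt{\gamma_n}$. The smaller fluctuations vanish in the normalization, but they exert a force
of order one on the larger ones. Such entropic forces are familiar in physics \cite{Zwanzig}.
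We do not try to compute them. We instead derive one inequality involving all the scales, and
prove uniqueness by a transport map that is triangular across scales, as in Knothe
\cite{Knothe}, and a Brenier map \cite{Brenier,McCann} within each scale. Testing with a
Brenier map and its inverse is an idea used for Fokker--Planck equations in \cite{BGG}. The
link between triangular maps and separated scales appears in \cite{CGS}.

Section~\ref{s:setting} introduces the problem and some examples. Section~\ref{s:main} states
the results, and Section~\ref{s:proofs} proves them. Two auxiliary lemmas are proved in
Appendix~\ref{s:app}.

\paragraph{Notation and basic definitions.}
$\Gamma_0$ denotes the proper lower semicontinuous convex functions, and
$\prox_f(w)$ is the minimizer of $f+\frac12\|\cdot-w\|^2$. A function is semialgebraic if its
epigraph is a finite union of sets defined by finitely many polynomial inequalities. We write
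$W_2$ for the quadratic Wasserstein distance and $\|A\|_{L^2}=(\E\|A\|^2)^{1/2}$.
Epi-convergence is Painlev\'e--Kuratowski convergence of epigraphs. If the $f_\gamma$ are convex
and $f\in\Gamma_0$ has $\inte\dom f\neq\varnothing$, epi-convergence of $f_\gamma$ to $f$ is
equivalent to pointwise convergence on a dense set, and implies uniform convergence on compact
subsets of $\inte\dom f$ \cite[Theorem 7.17]{RW}. It also implies
$\liminf f_\gamma(p_\gamma)\ge f(p)$ whenever $p_\gamma\to p$. The letter $C$ denotes constants.

\section{Problem setting and examples}\label{s:setting}

\subsection{Problem}

\begin{problem}\label{prob}
Let $\mu,\nu\ge0$ with $\mu+\nu>0$. Let $L\colon\RR^d\to\RR$ be $\mu$-strongly convex with a
Lipschitz continuous gradient, and let $R\in\Gamma_0(\RR^d)$ be $\nu$-strongly convex and
semialgebraic. The problem is to minimize $T=L+R$. We denote the solution by $\wb$, and assume
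that $\nabla L$ is differentiable at $\wb$, with derivative $H$.
\end{problem}

\begin{algo}[SPG]\label{alg}
Let $(\zeta_n)_{n\ge1}$ be independent copies of a random element $\zeta$, and let $G$ be
measurable. Let $w_1$ be square integrable and independent of $(\zeta_n)$. Set
\[
w_{n+1}=\prox_{\gamma_nR}\big(w_n-\gamma_nG(w_n,\zeta_n)\big).
\]
\end{algo}

This is the algorithm of \cite{RVV} without relaxation.

\begin{condition}\label{cond}
The following are assumed throughout.
\begin{itemize}
\item[(A1)] $\E\,G(w,\zeta)=\nabla L(w)$ for every $w$.
\item[(A2)] $\E\|G(w,\zeta)\|^2\le C(1+\|w\|^2)$ for every $w$, and
$\E\|G(w,\zeta)-G(\wb,\zeta)\|^2\to0$ as $w\to\wb$.
\item[(A3)] $\gamma_n=cn^{-\theta}$, with $c>0$ and $\theta\in\,]0,1]$. If $\theta=1$, then
$2c(\mu+\nu)>1$.
\end{itemize}
\end{condition}

Set $\eta=0$ if $\theta<1$ and $\eta=1/(2c)$ if $\theta=1$. Then $\kappa:=\mu+\nu-\eta>0$ and
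\begin{equation}\label{e:ratio}
\sqrt{\gamma_n/\gamma_{n+1}}=1+\eta\gamma_n+o(\gamma_n).
\end{equation}
The noise at the solution is $\xi=\nabla L(\wb)-G(\wb,\zeta)$. Its covariance may be singular.
We also define
\begin{equation}\label{e:F}
R_0(w)=R(\wb+w)-R(\wb)+\scal{\nabla L(\wb)}{w},\qquad
F(w)=R_0(w)+\tfrac12\scal{(H-\eta I)w}{w}.
\end{equation}
Both functions are nonnegative and vanish at $0$. The function $F$ is semialgebraic and
$\kappa$-strongly convex.

\subsection{Special cases}

Conditions (A1) and (A2) hold if $L=\E\,\ell(\cdot,\zeta)$ and $G=\nabla\ell$, provided
$\nabla\ell(\wb,\zeta)$ and the Lipschitz constant of $\nabla\ell(\cdot,\zeta)$ are square
integrable. The loss need not be semialgebraic. Admissible regularizers include the $\ell_1$ and
nuclear norms, overlapping group norms, discrete total variation, indicator functions of
polyhedra and of linear matrix inequalities, and their proper sums. We will study two cases in
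detail.

\begin{example}[Group Lasso]\label{ex:group}
Let $\mu>0=\nu$ and $R(w)=\omega\sum_J\|w_J\|$, where $\omega>0$ and $J$ runs over a partition of
the coordinates. A group is \emph{active} if $\wb_J\ne0$. Otherwise it is \emph{inactive} if
$\|\nabla_JL(\wb)\|<\omega$, and \emph{degenerate} if $\|\nabla_JL(\wb)\|=\omega$. For active and
degenerate groups, $e_J=-\nabla_JL(\wb)/\omega$ is a unit vector supported on $J$.
\end{example}

\begin{example}[A maximum of three polynomials]\label{ex:max}
Let $d=2$, $L=\frac12\|\cdot\|^2$, $R(x,y)=\max\{x^2,y,-y\}$, and $G(w,\zeta)=w-\zeta$ with $\zeta$
centered. Then $\wb=0$ and $\xi=\zeta$. Here $0$ lies in the relative interior of
$\partial T(0)=\{0\}\times[-1,1]$.
\end{example}

\section{Main results and discussion}\label{s:main}

All statements refer to Problem~\ref{prob}, Algorithm~\ref{alg} and Condition~\ref{cond}.

\subsection{Convergence in law of SPG algorithm}

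\begin{theorem}\label{t:main}
There is a probability measure $\Pi$ on $\RR^d$, with finite second moment, such that
\[
W_2\Big(\law\Big(\frac{w_n-\wb}{\sqrt{\gamma_n}}\Big),\Pi\Big)\to0.
\]
The measure $\Pi$ depends only on $F$ and on the law of $\xi$. For fixed $F$, the map
$\law(\xi)\mapsto\Pi$ is $(2\kappa)^{-1/2}$-Lipschitz continuous for $W_2$.
\end{theorem}

\begin{corollary}\label{c:run}
Suppose that $\theta<1$.
\begin{enumerate}
\item[(i)] $\gamma_n^{-1/2}\big(\frac1n\sum_{i\le n}w_i-\wb\big)$ converges in $L^2$ to
$(1-\theta/2)^{-1}\int x\,d\Pi(x)$.
\item[(ii)] Let $m_n\to\infty$ with $m_n/n\to0$. The empirical measure of the vectors
$(w_i-w_n)/\sqrt{\gamma_i}$, $i\le m_n$, converges weakly to $\Pi$, in probability. If
$\alpha\in\,]0,1[$ and $\widehat r_n$ is the empirical $(1-\alpha)$-quantile of their norms,
then for every $\varepsilon>0$
\[
\liminf_{n\to\infty}\PP\big(\|w_n-\wb\|\le(\widehat r_n+\varepsilon)\sqrt{\gamma_n}\big)\ge1-\alpha.
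\]
\end{enumerate}
\end{corollary}

Part (ii) is a form of subsampling \cite{PR}. The guarantee holds for each fixed problem, and
we do not claim that it is uniform over problems.

\subsection{Characterization of the limit}

Let $\HH$ be the linear span of $\dom F$.

\begin{definition}\label{d:blow}
A \emph{blow-up} of $F$ consists of an orthogonal decomposition
$\HH=\HH_1\oplus\dots\oplus\HH_k\oplus\HH_*$ (trivial summands are allowed), exponents
$\frac12=a_1<\dots<a_k<1$, and orthogonal maps $O_\gamma\to I$ of $\HH$, with the following
property. As $\gamma\downarrow0$, the functions
\[
\Phi_\gamma(x,y)=\frac1\gamma F\Big(O_\gamma\Big(\sum_{j=1}^k\gamma^{a_j}x_j+\gamma y\Big)\Big),
\qquad x_j\in\HH_j,\quad y\in\HH_*,
\]
epi-converge to some $\Phi\in\Gamma_0(\HH)$ with bounded sublevel sets and
$\inte\dom\Phi\ne\varnothing$.
\end{definition}

\begin{lemma}\label{l:blow}
The function $F$ has a blow-up, with rational exponents.
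\end{lemma}

Semialgebraicity is used only in this lemma. Write $\X=\HH_1\oplus\dots\oplus\HH_k$, and let
$\Omega$ be the projection of $\inte\dom\Phi$ on $\X$. Let $Q_j$ be the covariance of the
projection of $\xi$ on $\HH_j$, and let $\xi_*$ be the projection of $\xi$ on $\HH_*$. The symbol
$\nabla_j$ denotes differentiation in $x_j$.

A \emph{test map} is a smooth map $Z=(Z_1,\dots,Z_k)$ from $\X$ into a compact subset of
$\Omega$, with bounded derivatives of all orders, such that each $Z_j$ depends only on
$x_1,\dots,x_j$ and is a gradient as a function of $x_j$.

\begin{definition}\label{d:eq}
An \emph{equilibrium} for $\Phi$ is a square integrable random vector $(X,Y,V)$ in
$\X\times\HH_*\times\HH_*$, with $(1+\|V\|)\Phi(X,Y)$ integrable, which satisfies the following.
\begin{itemize}
\item[(E1)] $(X,Y+V)$ has the law of $(X,Y+\xi_*)$, where $\xi_*$ is independent of $(X,Y)$.
\item[(E2)] For every test map $Z$ and every square integrable $\HH_*$-valued $Y^\circ$,
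\begin{multline*}
\E\Big[\Phi(X,Y)-\Phi(Z(X),Y^\circ)-\scal{V}{Y-Y^\circ}+\frac\kappa2\|X_1-Z_1(X)\|^2\Big]\\
\le\frac12\sum_{j=1}^k\E\tr\big(Q_j(I-\nabla_jZ_j(X))\big).
\end{multline*}
\end{itemize}
\end{definition}

\begin{theorem}\label{t:char}
Suppose that $\xi$ is bounded, and fix any blow-up of $F$. Then an equilibrium exists, and every
equilibrium satisfies $\law(X_1)=\Pi$.
\end{theorem}

Since bounded centered vectors are dense among centered vectors in $L^2$, Theorems~\ref{t:main}
and~\ref{t:char} determine $\Pi$ in all cases. Informally, the components in $\HH_j$ diffuse,
faster as $j$ increases. The component in $\HH_*$ has the size of a single step, so it does not
become a diffusion and it sees the whole law of the noise.

\subsection{Two explicit limits}

In Example~\ref{ex:group}, let $\HH_1$ be spanned by the coordinates of the active groups and by
the vectors $e_J$ of the degenerate groups. For $x\in\HH_1$ set $t_J(x)=\scal{x}{e_J}$ and
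\begin{gather*}
q(x)=\frac12\scal{(H-\eta I)x}{x}
+\sum_{J\text{ active}}\frac{\omega\,(\|x_J\|^2-t_J(x)^2)}{2\|\wb_J\|},\\
\Psi(x)=q(x)-\sum_{J\text{ degenerate}}b_J\log t_J(x),\qquad
b_J=\frac14\E\big[\|\xi_J\|^2-\scal{\xi}{e_J}^2\big].
\end{gather*}
Here $\Psi(x)=+\infty$ if $t_J(x)<0$ for some degenerate $J$, and $0\log0=0$.

\begin{theorem}\label{t:group}
In Example~\ref{ex:group}, $\Pi$ is the invariant law of the stochastic differential inclusion
\begin{equation}\label{e:sdi}
dX_t\in-\partial\Psi(X_t)\,dt+dB_t
\end{equation}
in $\HH_1$, where $B$ is a Brownian motion with covariance $Q_1$. If $J$ is degenerate and
$\E\|\xi_J\|^2>0$, then $\PP\big((w_n)_J=0\big)\to0$ and $\int t_J\,d\Pi>0$.
\end{theorem}

Thus the iterates lose the zeros of $\wb$ at noisy degenerate groups. Moreover, when such a
group is present and $\theta<1$, Corollary~\ref{c:run}(i) shows that the averaged iterates have
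error of exact order $n^{-\theta/2}$, rather than $n^{-1/2}$.

The second order expansion of $F$, that is, the epi-limit of $F(\sqrt\gamma\,\cdot)/\gamma$, is
$\Psi$ with all $b_J$ replaced by $0$. It therefore misses the barrier. For instance, take a
single degenerate group of size $d$, noise covariance $\sigma^2I$ with $\sigma>0$, and
$h=\scal{He_J}{e_J}-\eta$. Then $\Pi$ has density proportional to $e^{-2\Psi/\sigma^2}$, and
\[
\frac{2h}{\sigma^2}\,\frac{\|w_n\|^2}{\gamma_n}\ \longrightarrow\ \chi^2_{(d+1)/2}
\qquad\text{in law}.
\]
The second order expansion would give $\chi^2_1$ in every dimension.

In Example~\ref{ex:max} with $\theta<1$, the second order expansion is the quadratic
$\frac32x^2$ on the first axis. Even so, the limit is not Gaussian.

\begin{theorem}\label{t:nonuniv}
In Example~\ref{ex:max}, let $\theta<1$ and let $\xi$ be bounded with identity covariance. Let
$\xi_*$ be its second coordinate. Then $\Pi$ is carried by the first axis, with density
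proportional to
\[
\exp\Big(-3x^2+4\int_0^xs\,p(s)\,ds\Big),\qquad\text{where}\quad
0<p(s)\le\min\Big\{\E|\xi_*|,\frac1{2s^2}\Big\}\ \text{a.e.}
\]
The measure $\Pi$ is not Gaussian, and there is another bounded centered noise with identity
covariance for which the limit is different.
\end{theorem}

\section{Proof of the Main Results}\label{s:proofs}

\subsection{A stationary model}

Let $(\xi_i)$ be independent copies of $\xi$, and for $\gamma>0$ consider the Markov chain
\begin{equation}\label{e:model}
z_{i+1}=\prox_{\gamma F}(z_i+\gamma\xi_i).
\end{equation}
The map $\prox_{\gamma F}$ is $(1+\gamma\kappa)^{-1}$-Lipschitz, so the chain has a unique
invariant law $\pi_\gamma$ with finite second moment. Let $\pi'_\gamma$ correspond to another
centered noise $\xi'$. Running the two chains with optimally coupled noises gives
\begin{equation}\label{e:lip}
W_2(\pi_\gamma,\pi_\gamma')^2\le\frac{\gamma^2\,W_2(\law\xi,\law\xi')^2}{(1+\gamma\kappa)^2-1}
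\le\frac{\gamma}{2\kappa}W_2(\law\xi,\law\xi')^2 .
\end{equation}
Let $z^-,z$ be consecutive states of the stationary chain. Then
\begin{equation}\label{e:step}
z+\gamma g=z^-+\gamma\xi,\qquad g\in\partial F(z),
\end{equation}
with $\xi$ independent of $z^-$. Comparing first and second moments,
\begin{equation}\label{e:virial}
\E g=0,\qquad 2\E\scal gz+\gamma\E\|g\|^2=\gamma\E\|\xi\|^2 .
\end{equation}

Projecting $\xi$ on $\HH$ does not change the chain, so in this subsection we work in $\HH$. Fix
a blow-up, set $h_j=\gamma^{1-a_j}$, and decompose
\[
O_\gamma^{-1}z=\sum_j\gamma^{a_j}X^\gamma_j+\gamma Y^\gamma,\qquad
O_\gamma^{-1}g=\sum_jh_jP^\gamma_j+V^\gamma .
\]
Then $(P^\gamma,V^\gamma)\in\partial\Phi_\gamma(X^\gamma,Y^\gamma)$.

\begin{proposition}\label{p:exist}
Suppose that $\|\xi\|\le b$. The following hold as $\gamma\downarrow0$.
\begin{enumerate}
\item[(i)] Every moment of $(X^\gamma,Y^\gamma,V^\gamma)$ stays bounded.
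\item[(ii)] Let $\phi(x_1,\dots,x_j)$ be smooth, with derivatives of orders one to three
bounded by $C(1+\|x\|)$. Then
$\E\scal{P_j^\gamma}{\nabla_j\phi(X^\gamma)}
=\frac12\E\tr\big(Q_j\nabla_j^2\phi(X^\gamma)\big)+o(1)$.
\item[(iii)] Every limit point in law of $(X^\gamma,Y^\gamma,V^\gamma)$ is an equilibrium.
\end{enumerate}
\end{proposition}

\begin{proof}
We omit the superscript $\gamma$.

(i): Let $t\ge0$, let $S=\{F\le t\gamma\}$, and let $\psi=\frac12\operatorname{dist}(\cdot,S)^2$.
This function is convex with $1$-Lipschitz gradient, so
\[
\psi(z^-)\ge\psi(z)+\gamma\scal{\nabla\psi(z)}{g-\xi}+\tfrac12\|\Delta\|^2,\qquad
\Delta=\nabla\psi(z)-\nabla\psi(z^-).
\]
We take expectations, and use $\E\scal{\nabla\psi(z^-)}{\xi}=0$ and the fact that $\Delta=0$
when $z,z^-\in S$:
\[
\gamma\E\scal{\nabla\psi(z)}{g}\le\E\big[\gamma\scal\Delta\xi-\tfrac12\|\Delta\|^2\big]
\le\tfrac12\gamma^2b^2\,\PP(\Delta\ne0)\le\gamma^2b^2\,\PP(z\notin S).
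\]
Since $z-\nabla\psi(z)$ is the projection of $z$ on $S$, we have
$\scal{\nabla\psi(z)}g\ge(F(z)-t\gamma)_+$. Thus $f=F(z)/\gamma=\Phi_\gamma(X,Y)$ satisfies
$\E(f-t)_+\le b^2\PP(f>t)$. The derivative of the left side is $-\PP(f>t)$ for a.e.\ $t$, so
$\E(f-t)_+\le b^2e^{-t/b^2}$. Hence all moments of $f$ are bounded.

Choose $M$ with $\Phi>1$ on the sphere of radius $M$. By epi-convergence, $\Phi_\gamma>1$ on this
sphere for small $\gamma$. Convexity and $\Phi_\gamma(0)=0$ then give $\|(X,Y)\|\le M(1+f)$.
Finally, $F(z^-)\ge F(z)+\gamma\scal g{g-\xi}$ gives $\|g\|^2\le2F(z^-)/\gamma+b^2$. So all
moments of $g$, and hence of $V$, are bounded.

(ii): We first bound $P$. For small $\gamma$, $\Phi_\gamma\le C$ on a fixed ball, of center $p_0$
and radius $r$. The subgradient inequality gives
\[
r\|(P,V)\|\le C+\scal{(P,V)}{(X,Y)-p_0}.
\]
We have $\E(P,V)=0$. Comparing second moments in each component of \eqref{e:step} shows that
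$\E\scal{P_j}{X_j}$ and $\E\scal VY$ are at most $b^2/2$. Therefore $\E\|P\|\le C$.

This has two consequences. First, $h_iP_i\to0$ in $L^1$. As $\|h_iP_i\|\le\|g\|$, it tends to $0$
in every $L^p$ with $p<\infty$. Second, for every $\varepsilon>0$, the moment bounds give
\begin{equation}\label{e:XP}
\E[\|X\|\|P\|]\le\gamma^{-\varepsilon}\E\|P\|
+\gamma^{-1/2}\E\big[\|X\|\|g\|\,1_{\|X\|>\gamma^{-\varepsilon}}\big]=O(\gamma^{-\varepsilon}).
\end{equation}
By \eqref{e:step}, $X_i+h_i^2P_i=X_i^-+h_i(O_\gamma^{-1}\xi)_i$ for each $i$, where $X^-$ has the
law of $X$ and is independent of $\xi$. Apply $\phi$ to both sides, expand, and cancel
$\E\phi(X)=\E\phi(X^-)$. This gives
\[
\sum_{i\le j}h_i^2\,\E\scal{P_i}{\nabla_i\phi(X)}+o(h_j^2)
=\tfrac12h_j^2\,\E\tr\big(Q_j\nabla_j^2\phi(X)\big)+o(h_j^2).
\]
The remainder on the left is controlled by the first consequence. For $i<j$, the ratio
$h_i/h_j$ is a positive power of $\gamma$, so these terms are $o(h_j^2)$ by \eqref{e:XP}.

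(iii): Let $\gamma\to0$ along a sequence on which $(X,Y,V)$ converges in law. The integrability
conditions follow from (i) and Fatou's lemma. Property (E1) follows from the identities for
$X_i$ above and from $Y+V=Y^-+(O_\gamma^{-1}\xi)_*$.

Let $Z$ be a test map. Set $\Theta_\gamma(x,v)=\inf_y\{\Phi_\gamma(x,y)-\scal vy\}$, and define
$\Theta$ from $\Phi$ in the same way. Since $\Phi_\gamma-\frac\kappa2\|x_1\|^2$ is convex,
\begin{equation}\label{e:pre}
\Phi_\gamma(X,Y)-\scal VY-\Theta_\gamma(Z(X),V)+\tfrac\kappa2\|X_1-Z_1(X)\|^2\le\scal P{X-Z(X)}.
\end{equation}
Apply (ii) to $\phi=\frac12\|x_j\|^2-\int_0^1\scal{Z_j(x_1,\dots,x_{j-1},sx_j)}{x_j}\,ds$, for
which $\nabla_j\phi=x_j-Z_j$, and sum over $j$. The expectation of the right side of
\eqref{e:pre} then converges to the right side of (E2).

The range of $Z$ lies in the projection of a compact subset of $\inte\dom\Phi$. So the left side
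of \eqref{e:pre} is at least $-\|V\|\|Y\|-C(1+\|V\|)$, which is uniformly integrable. For
$x\in\Omega$, convexity allows us to restrict the infimum defining $\Theta(x,v)$ to points
$(x,y)\in\inte\dom\Phi$. Hence $\limsup\Theta_\gamma(x_\gamma,v_\gamma)\le\Theta(x,v)$ whenever
$(x_\gamma,v_\gamma)\to(x,v)$. By Skorokhod's representation and Fatou's lemma, we may pass to
the limit on the left of \eqref{e:pre}. Since
$\Theta(Z(X),V)\le\Phi(Z(X),Y^\circ)-\scal V{Y^\circ}$, we obtain (E2).
\end{proof}

\subsection{Uniqueness}

We need a triangular version of Brenier's theorem, proved in the Appendix.

\begin{lemma}\label{l:knothe}
Let $\mathcal C\subset\X$ be compact and convex, and let $A,A'$ be random vectors in $\mathcal C$
with smooth densities on $\X$. There are Borel maps $N,N'\colon\X\to\mathcal C$ such that:
\begin{enumerate}
\item[(i)] $N_j$ and $N_j'$ depend only on $x_1,\dots,x_j$, and as functions of $x_j$ they are
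selections of the subdifferentials of finite convex functions;
\item[(ii)] $N(A)$ has the law of $A'$, and $N'(N(A))=A$ a.s.;
\item[(iii)] the Alexandrov Hessians $S_j,S_j'$ of these convex functions satisfy
$S_j'(N(A))=S_j(A)^{-1}$ a.s.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{p:unique}
Let $\Phi\in\Gamma_0(\X\oplus\HH_*)$ have bounded sublevel sets and
$\inte\dom\Phi\ne\varnothing$. If $(X,Y,V)$ and $(X',Y',V')$ are equilibria for $\Phi$, then
$\law(X_1)=\law(X_1')$.
\end{proposition}

\begin{proof}
Adding a constant, assume $\Phi\ge0$. Choose $M$, $r>0$ and $p_0=(x_0,y_0)$ such that $\Phi\le M$
on the ball of center $p_0$ and radius $2r$, and $\|p\|\le M(1+\Phi(p))$ for all $p$. We use two
parameters, a large $K$ and a small $\tau\in\,]0,1[$. Below, $o(1)$ refers to $K\to\infty$, and
$O(\tau)$ is uniform in large $K$.

\emph{Step 1: a coupling.}
Let $(\tilde X,\tilde Y,\tilde V)$ have the law of $(X,Y,V)$ conditioned on $\Phi(X,Y)\le K$. Let
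$U$ be independent of this triple, with a smooth density on $\X$ and $\|U\|\le\tau r$. Set
$A=\tilde X+U$. Define the primed variables in the same way. Let $\mathcal C$ be the closed
$\tau r$-neighborhood of the projection of $\{\Phi\le K\}$ on $\X$, and take $N,N'$ from
Lemma~\ref{l:knothe}.

Realize $(\tilde X,\tilde Y,\tilde V,U)$ and $(\tilde X',\tilde Y',\tilde V',U')$ on one space so
that $A'=N(A)$. Then $A$ and $A'$ determine each other. By gluing, we may also require that,
given $A$, the pair $(\tilde Y+\tilde V,\tilde Y'+\tilde V')$ is a $W_2$-optimal coupling of its
conditional marginals. Such couplings can be chosen measurably \cite[Corollary 5.22]{Villani}.

\emph{Step 2: the test map.}
Set
\[
Z(x)=(1-\tau)\,\E N(x+U)+\tau x_0 .
\]
If $\Phi(x,y)<\infty$ and $\|u\|\le\tau r$, then $(1-\tau)(x+u,y)+\tau p_0$ is a convex
combination, with weights $1-\tau$ and $\tau$, of $(x,y)$ and a point within distance $r$ of
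$p_0$. So it lies in $\inte\dom\Phi$, and
\begin{equation}\label{e:shrink}
\Phi\big((1-\tau)(x+u,y)+\tau p_0\big)\le\Phi(x,y)+\tau M .
\end{equation}
Thus the compact set $(1-\tau)\mathcal C+\tau x_0$, which contains the range of $Z$, lies in
$\Omega$. Convolution preserves the structure in Lemma~\ref{l:knothe}(i). Therefore $Z$ is a
test map, and $\nabla_jZ_j\succeq0$.

Let $\mathcal G=\sigma(\tilde X,\tilde Y,\tilde V)$, and write
$(1-\tau)\E[\tilde Y'\mid\mathcal G]+\tau y_0=\chi(\tilde X,\tilde Y,\tilde V)$. Since $U$ is
independent of $\mathcal G$,
\begin{equation}\label{e:bary}
\big(Z(\tilde X),\chi(\tilde X,\tilde Y,\tilde V)\big)
=\E\big[(1-\tau)(\tilde X'+U',\tilde Y')+\tau p_0\mid\mathcal G\big].
\end{equation}
By Jensen's inequality and \eqref{e:shrink}, the expectation of $\Phi$ at this point is at most
$\E\Phi(\tilde X',\tilde Y')+\tau M$.

We apply (E2) with $Y^\circ=\chi(X,Y,V)$ on the event $\{\Phi(X,Y)\le K\}$. On the complement, we
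let $Y^\circ$ be the point of least norm with $\Phi(Z(X),Y^\circ)\le K+M$, which exists by
\eqref{e:shrink}. There the integrand on the left of (E2) is at least
$-C(1+\|V\|)(1+\Phi(X,Y))$, so the complement contributes at least $-o(1)$. On the right it
contributes at most $o(1)$, because $\nabla_jZ_j\succeq0$. Dividing by $\PP(\Phi(X,Y)\le K)$, we
get
\begin{multline}\label{e:half}
\frac\kappa2\E\|\tilde X_1-Z_1(\tilde X)\|^2+\E\Phi(\tilde X,\tilde Y)-\E\Phi(\tilde X',\tilde Y')\\
\le\E\scal{\tilde V}{\tilde Y-\tilde Y'}
+\frac12\sum_j\tr\big(Q_j(I-\E\nabla_jZ_j(\tilde X))\big)+O(\tau)+o(1).
\end{multline}
The same holds with the two equilibria exchanged and with the map $Z'$ built from $N'$. We add
the two inequalities. The terms in $\Phi$ cancel, and we now bound the others.

\emph{Step 3: the trace terms.}
For $e\in\HH_j$, the quotients $\scal{N_j(A+se)-N_j(A)}{e}/s$ are nonnegative and converge a.s.\
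to $\scal{S_j(A)e}e$ as $s\downarrow0$. Fatou's lemma gives
$\E\nabla_jZ_j(\tilde X)\succeq(1-\tau)\E S_j(A)$, and likewise for $Z'$. Every positive definite
$S$ satisfies $S+S^{-1}\succeq2I$. By Lemma~\ref{l:knothe}(iii),
\[
\E\nabla_jZ_j(\tilde X)+\E\nabla_jZ'_j(\tilde X')\succeq2(1-\tau)I .
\]
So the trace terms add up to at most $O(\tau)$.

\emph{Step 4: the terms in $V$.}
With $\xi_*$ independent of everything else, let
\[
\delta^2=\E\,W_2\big(\law(\tilde Y+\tilde V\mid\tilde X),\law(\tilde Y+\xi_*\mid\tilde X)\big)^2,
\]
and define $\delta'$ similarly. We claim that $\delta=o(1)$. For $\law(X)$-a.e.\ $x$, the two
conditional laws at $x$ converge in $W_2$, as $K\to\infty$, to the corresponding laws without
truncation. These coincide by (E1). The squared distance, multiplied by
$\PP(\Phi(X,Y)\le K\mid X=x)$, is at most $C\,\E[\|V\|^2+\|\xi_*\|^2\mid X=x]$. The claim follows by
dominated convergence.

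The laws given $A$ are mixtures of the laws given $\tilde X$, and $W_2^2$ is jointly convex. So
conditioning on $A$ in place of $\tilde X$ does not increase $\delta$. Also, adding $\xi_*$ does
not increase $W_2$ distances. By the optimality in Step~1 and the triangle inequality,
\[
\|(\tilde Y-\tilde Y')+(\tilde V-\tilde V')\|_{L^2}\le\delta+\|\tilde Y-\tilde Y'\|_{L^2}+\delta' .
\]
Squaring gives $\E\scal{\tilde V-\tilde V'}{\tilde Y-\tilde Y'}\le o(1)$.

\emph{Step 5: conclusion.}
We have shown that
$\E\|\tilde X_1-Z_1(\tilde X)\|^2+\E\|\tilde X'_1-Z'_1(\tilde X')\|^2\le O(\tau)+o(1)$. Let
$D=\tilde X_1-\tilde X_1'$ and $\mathcal G'=\sigma(\tilde X',\tilde Y',\tilde V')$. By
\eqref{e:bary}, both $\E[D\mid\mathcal G]$ and $\E[D\mid\mathcal G']$ have $L^2$ norm at most
$O(\sqrt\tau)+o(1)$. Hence
\[
\E\|D\|^2=\E\scal{\E[D\mid\mathcal G]}{\tilde X_1}-\E\scal{\E[D\mid\mathcal G']}{\tilde X_1'}
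\le O(\sqrt\tau)+o(1).
\]
Letting $K\to\infty$ and then $\tau\to0$ gives $W_2(\law X_1,\law X_1')=0$.
\end{proof}

\subsection{From the model to the algorithm}

\begin{proof}[Proof of Theorems~\ref{t:main} and~\ref{t:char}]
\emph{Step 1: the model.}
Let $z$ have law $\pi_\gamma$, and suppose first that $\xi$ is bounded. By
Proposition~\ref{p:exist}(i), $z/\sqrt\gamma-X_1^\gamma\to0$ in $L^2$. By
Propositions~\ref{p:exist} and~\ref{p:unique}, equilibria exist, their components $X_1$ have a
common law $\Pi$, and
\begin{equation}\label{e:stat}
W_2\big(\law(z/\sqrt\gamma),\Pi\big)\to0\qquad(\gamma\downarrow0).
\end{equation}
For general $\xi$, approximation by bounded centered noises and \eqref{e:lip} show that
$\law(z/\sqrt\gamma)$ is Cauchy in $W_2$. So \eqref{e:stat} holds for some $\Pi$, which has the
stated Lipschitz property. It remains to show that SPG has this limit.

\emph{Step 2: second moments.}
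Translate so that $\wb=0$, and set $\ell(w)=\nabla L(w)-\nabla L(0)$ and
$\xi_i=\nabla L(0)-G(0,\zeta_i)$. The iteration reads
\[
w_{i+1}+\gamma_ir_{i+1}=w_i-\gamma_i\ell(w_i)+\gamma_i(\xi_i+e_i),\qquad
r_{i+1}\in\partial R_0(w_{i+1}),
\]
where $e_i=\nabla L(w_i)-G(w_i,\zeta_i)-\xi_i$ is a martingale difference. As in \cite{RVV}, strong
convexity and (A2) give
\[
\E\|w_{i+1}\|^2\le\big(1-2(\mu+\nu)\gamma_i+C\gamma_i^2\big)\E\|w_i\|^2+C\gamma_i^2 .
\]
Let $x_i=w_i/\sqrt{\gamma_i}$. By \eqref{e:ratio},
$\E\|x_{i+1}\|^2\le(1-\kappa\gamma_i)\E\|x_i\|^2+C\gamma_i$ for large $i$. So $(x_i)$ is bounded in
$L^2$, and (A2) yields $\E\|e_i\|^2\to0$.

\emph{Step 3: comparison on a window.}
Fix $\varepsilon\in\,]0,1[$. In this step constants do not depend on $\varepsilon$, and $n$ is
large depending on $\varepsilon$. Let $m=\lfloor n/(1+\varepsilon)\rfloor$ and $\gamma=\gamma_n$. Run
\eqref{e:model} from time $m$ with the noises $\xi_i$. Here $z_m$ has law $\pi_\gamma$, and
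$(w_m,z_m)$ is independent of $(\zeta_i)_{i\ge m}$. Then
\[
z_{i+1}+\gamma r'_{i+1}=z_i-\gamma(H-\eta I)z_{i+1}+\gamma\xi_i,\qquad
r_{i+1}'\in\partial R_0(z_{i+1}).
\]
For $m\le i\le n$, let $\rho_i=\sqrt{\gamma_m/\gamma_i}\in[1,1+C\varepsilon]$ and
$D_i=\rho_iw_i-z_i$. The vectors $w_i,z_i,D_i$ have $L^2$ norm at most $C\sqrt\gamma$. With
$\Lambda=\ell-\eta I$ and $\rho=\rho_{i+1}$, subtraction gives
\begin{equation}\label{e:diff}
D_{i+1}+(\rho\gamma_ir_{i+1}-\gamma r'_{i+1})
=D_i-\gamma\big(\Lambda(\rho_iw_i)-\Lambda(z_i)\big)+M_i+\beta_i,
\end{equation}
where $M_i=(\rho\gamma_i-\gamma)\xi_i+\rho\gamma_ie_i$ and
\[
\beta_i=\Big(\frac{\rho}{\rho_i}-1-\eta\gamma\Big)\rho_iw_i
+\big(\gamma\ell(\rho_iw_i)-\rho\gamma_i\ell(w_i)\big)
+\gamma\big((H-\eta I)z_{i+1}-\Lambda(z_i)\big).
\]
The term $M_i$ is a martingale difference, and $\|M_i\|_{L^2}\le C\varepsilon\gamma$. We also have
$\|\beta_i\|_{L^2}\le C\varepsilon\gamma^{3/2}$. For the first two terms of $\beta_i$, this follows
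from \eqref{e:ratio} and the Lipschitz continuity of $\ell$. For the third, \eqref{e:virial} gives
$\|z_{i+1}-z_i\|_{L^2}\le C\gamma$. Moreover $\|\ell(z_i)-Hz_i\|_{L^2}=o(\sqrt\gamma)$, because
$\|z_i\|^2/\gamma$ is uniformly integrable by \eqref{e:stat}. By the strong convexity of $L$, the
right side of \eqref{e:diff} thus has squared $L^2$ norm at most
\[
\big(1-2(\mu-\eta)\gamma\big)\E\|D_i\|^2+C\varepsilon\gamma^2 .
\]

For the left side we drop the index $i+1$, and set $\Delta=R_0(w)-R_0(z)$. Since $\rho\ge1$ and
$\scal rw\ge0$,
\begin{align*}
\scal r{\rho w-z}&\ge\Delta+\tfrac\nu2\|w-z\|^2,\\
\scal{r'}{z-\rho w}&\ge\rho\big(-\Delta+\tfrac\nu2\|w-z\|^2\big)-(\rho-1)\scal{r'}z .
\end{align*}
Now $0\le\gamma_i-\gamma\le C\varepsilon\gamma$ and $\Delta\ge-R_0(z)\ge-\scal{r'}z$. Therefore
\[
\scal{\rho\gamma_ir-\gamma r'}{D_{i+1}}\ge\gamma\nu\|w-z\|^2-C\varepsilon\gamma\scal{r'}z .
\]
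By \eqref{e:virial}, $\E\scal{r'}z\le C\gamma$. Also
$\E\|w-z\|^2\ge\E\|D_{i+1}\|^2-C\varepsilon\gamma$. So the left side of \eqref{e:diff} has squared
$L^2$ norm at least $(1+2\nu\gamma)\E\|D_{i+1}\|^2-C\varepsilon\gamma^2$. Altogether,
\[
\E\|D_{i+1}\|^2\le(1-2\kappa\gamma)\E\|D_i\|^2+C\varepsilon\gamma^2 .
\]
Iterate this, divide by $\gamma_m$, and set $\varrho_n=(1-2\kappa\gamma)^{n-m}$:
\begin{equation}\label{e:window}
\E\Big\|x_n-\frac{z_n}{\sqrt{\gamma_m}}\Big\|^2
\le\varrho_n\,\E\Big\|x_m-\frac{z_m}{\sqrt{\gamma_m}}\Big\|^2+(1-\varrho_n)C\varepsilon .
\end{equation}

\emph{Step 4: conclusion.}
As $n\to\infty$, $\varrho_n$ tends to a limit $\varrho<1$, which is $0$ if $\theta<1$. By
\eqref{e:stat}, the common law of the $z_i/\sqrt{\gamma_m}$ converges in $W_2$ to the image
$\Pi_\varepsilon$ of $\Pi$ under multiplication by $(1+\varepsilon)^{-\theta/2}$. Couple $z_m$ and
$w_m$ optimally, and let $s=\limsup_nW_2(\law x_n,\Pi_\varepsilon)^2<\infty$. Then
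\eqref{e:window} gives $s\le\varrho s+(1-\varrho)C\varepsilon$, that is, $s\le C\varepsilon$. Letting
$\varepsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:run}]
We keep the notation above. For Lipschitz $\phi$, let $\bar\phi=\phi-\int\phi\,d\Pi$ and
$c_{il}=\E[\bar\phi(x_i)\bar\phi(x_l)]$. These numbers are bounded. In \eqref{e:window}, take $z_m$
independent of all other variables. Then $z_n$ is independent of $w_1,\dots,w_m$. Since
$\varrho_n\to0$, we obtain $\limsup_n\max_{i\le m}|c_{in}|\le C\sqrt\varepsilon$. As $\varepsilon$ is
arbitrary, $c_{\lceil sn\rceil\lceil tn\rceil}\to0$ for all distinct $s,t\in\,]0,1]$. By dominated
convergence,
\[
\frac1n\sum_{i\le n}(i/n)^{-a}\,\bar\phi(x_i)\to0\quad\text{in }L^2,\qquad 0\le a<1 .
\]
Taking $a=\theta/2$ and $\phi$ linear gives (i).

Taking $a=0$ shows that the empirical measure of $(x_i)_{i\le m_n}$ converges to $\Pi$ in
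probability. Replacing $\wb$ by $w_n$ moves each point by at most
$\|x_n\|(m_n/n)^{\theta/2}$, which tends to $0$ in $L^2$. Let $r^*$ be the $(1-\alpha)$-quantile of
the norm under $\Pi$. Then $\PP(\widehat r_n\ge r^*-\varepsilon/2)\to1$, while
$\liminf\PP(\|x_n\|<r^*+\varepsilon/2)\ge1-\alpha$. This proves (ii).
\end{proof}

\subsection{The two examples}

\begin{proof}[Proof of Theorem~\ref{t:group}]
Truncating and recentering $\xi$, and then applying a linear map close to the identity,
approximates $\xi$ in $L^2$ by bounded noises with the same covariance. By Theorem~\ref{t:main},
we may assume that $\xi$ is bounded when identifying $\Pi$.

Let $\HH_2$ be the sum of the orthogonal complements of $e_J$ within the degenerate groups, with
$a_2=3/4$. Let $\HH_*$ be spanned by the inactive groups, and let $O_\gamma=I$. Pointwise limits
show that this is a blow-up, and that $\Phi$ is the lower semicontinuous closure of
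\[
q(x_1)+\sum_{J\text{ degenerate}}\frac{\omega\|x_{2,J}\|^2}{2t_J(x_1)}
+\sum_{J\text{ inactive}}\big(\omega\|y_J\|+\scal{\nabla_JL(\wb)}{y_J}\big),
\]
defined where $t_J(x_1)>0$ for all degenerate $J$. Let $(X,Y,V)$ be an equilibrium, and let $Z_1$
be a test map for $\Psi$ on $\HH_1$. For $\varepsilon>0$, complete it to a test map for $\Phi$ by
\[
Z_{2,J}(x)=\frac{t_J(Z_1(x_1))^{1/2}}{(t_J(x_1)^2+\varepsilon)^{1/4}}\,
\frac{x_{2,J}}{\sqrt{1+\varepsilon\|x_{2,J}\|^2}} .
\]
Then $\Phi(X,Y)-\Phi(Z(X),Y)\ge q(X_1)-q(Z_1(X_1))$. The matrix $\nabla_2Z_2(X)$ is block diagonal
and positive semidefinite. As $\varepsilon\to0$, its block $J$ tends to $\sqrt{u_J}\,I$, where
$u_J=t_J(Z_1(X_1))/t_J(X_1)\in\,]0,+\infty]$. By Fatou's lemma, the upper limit of the term
$j=2$ in (E2) is at most
\[
\sum_{J\text{ degenerate}}2b_J\,\E(1-\sqrt{u_J})\le-\sum_{J\text{ degenerate}}b_J\,\E\log u_J .
\]
Thus (E2) with $Y^\circ=Y$ shows that $\E\Psi(X_1)<\infty$ and
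\begin{equation}\label{e:one}
\E\Big[\Psi(X_1)-\Psi(Z_1(X_1))+\frac\kappa2\|X_1-Z_1(X_1)\|^2\Big]
\le\frac12\E\tr\big(Q_1(I-\nabla Z_1(X_1))\big).
\end{equation}
So $X_1$ is an equilibrium for $\Psi$, with $k=1$ and $\HH_*=\{0\}$.

We now use the theory of \eqref{e:sdi}; see \cite{Cepa} and \cite[Chapter 4]{PaRa}. As
$\inte\dom\Psi\ne\varnothing$, for each initial value in the closure of $\dom\Psi$ there is a unique
continuous solution $X_t=X_0+B_t-K_t$. Here $K$ has locally bounded variation, and
\[
\int_0^t\scal{X_s-z_s}{dK_s}\ge\int_0^t\Big(\Psi(X_s)-\Psi(z_s)+\frac\kappa2\|X_s-z_s\|^2\Big)ds
\]
for every continuous path $z$. The last term comes from the $\kappa$-strong convexity of $\Psi$.
Solutions driven by the same $B$ contract at rate $\kappa$, so there is a unique invariant law, and
it has finite second moment. Write $Z_1=\nabla u$, apply It\^o's formula to
$\frac12\|x\|^2-u(x)$ along the stationary solution, and take $z_s=Z_1(X_s)$. This shows that the
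invariant law satisfies \eqref{e:one}, and in particular integrates $\Psi$. By
Proposition~\ref{p:unique} it equals $\Pi$.

Let $J$ be degenerate with $\E\|\xi_J\|^2>0$. If $b_J>0$, then $\Pi(t_J=0)=0$ because $\Psi$ is
integrable. Otherwise $\scal{Q_1e_J}{e_J}>0$. Then $t_J(X_t)$ is a continuous semimartingale with
quadratic variation a positive multiple of $t$, so it spends zero time at $0$ by the occupation
formula. In both cases $t_J>0$ $\Pi$-a.s., and the last two assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nonuniv}]
Take the two axes as $\HH_1$ and $\HH_*$. Then
$\Phi_\gamma(x,y)=\frac12x^2+\frac\gamma2y^2+\max\{x^2,|y|\}$, which gives a blow-up. Every
subgradient of $\Phi_\gamma$ at $(x,y)$ has the form $(x(3-2|v|),v+\gamma y)$, with $|v|\le1$ and
$vy=|v||y|\ge|v|x^2$. By Proposition~\ref{p:exist}, there is an equilibrium such that $|V|\le1$,
$VY=|V||Y|\ge|V|X^2$, and
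\[
\E\big[\psi(X)X(3-2p(X))\big]=\tfrac12\E\psi'(X),\qquad p(x)=\E[\,|V|\mid X=x\,],
\]
for all smooth compactly supported $\psi$. In the sense of distributions this reads
$\Pi'=-2x(3-2p)\Pi$. Hence $\Pi$ has a locally absolutely continuous density, given by the stated
formula.

We now use (E1) conditionally on $X=x$. Since $|Y+V|=|Y|+|V|$, first absolute moments give
$p(x)\le\E|\xi_*|$. Second moments give $\E[2VY+V^2\mid X=x]=1$. This implies both $p(x)>0$ and
$2x^2p(x)\le1$.

If $\Pi$ were Gaussian, $xp(x)$ would be affine a.e. Being bounded, $p$ would then be constant,
which contradicts $0<p(x)\le1/(2x^2)$. Finally, $\Pi$ determines $p$ a.e. Consider a centered
bounded noise with identity covariance whose second coordinate equals $\pm N$ with probability
$1/(2N^2)$ each, and $0$ otherwise. Its function $p$ is at most $1/N$. For large $N$, its limit law
therefore differs from $\Pi$.
\end{proof}

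\section{Conclusion}

For finite dimensional strongly convex problems with a semialgebraic regularizer, the mean square
bound of \cite{RVV} is accompanied by a limit law, with no nondegeneracy assumption at the
solution. The law depends on fluctuations smaller than the normalization, and this can produce
logarithmic barriers and a dependence on the whole noise distribution. We have not treated
relaxation steps, infinite dimensional spaces, or problems that are not strongly convex, and our
proof gives no rate of convergence to the limit.

\appendix
\section{Proofs of auxiliary results}\label{s:app}

\begin{proof}[Proof of Lemma~\ref{l:blow}]
We use three standard facts \cite{vdD,BCR}. Sets defined by first order formulas from semialgebraic
data are semialgebraic. Semialgebraic families of nonempty sets have semialgebraic selections. A
semialgebraic function of $\gamma$ is, as $\gamma\downarrow0$, either eventually zero or equivalent to
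$c'\gamma^a$ with $c'\ne0$ and $a$ rational.

Let $\mathbb B$ be the unit ball of $\HH$ and $S_\gamma=\{F\le\gamma\}$. The convex set $S_1$ contains
$0$ and spans $\HH$, so it has interior in $\HH$. For $\gamma\le1$,
\[
\gamma S_1\subset S_\gamma\subset\sqrt{2\gamma/\kappa}\;\mathbb B .
\]
Fix an orthonormal basis of $\HH$. By John's theorem there are an orthogonal $O_\gamma$ and a
positive diagonal $\Sigma_\gamma$ with
\[
O_\gamma\Sigma_\gamma\mathbb B\subset S_\gamma-S_\gamma\subset\sqrt d\,O_\gamma\Sigma_\gamma\mathbb B,
\]
and we choose them semialgebraic in $\gamma$. Then $O_\gamma$ converges, and after a change of basis
its limit is $I$. The entries of $\Sigma_\gamma$ lie between $\gamma/C$ and $C\sqrt\gamma$. So each is
equivalent to a positive multiple of $\gamma^a$, with $a\in[\frac12,1]$ rational. Grouping the basis
vectors by exponent defines the $\HH_j$, and exponent $1$ defines $\HH_*$.

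For each point of $\HH\times\RR$, its distance to the epigraph of $\Phi_\gamma$ is a bounded
semialgebraic function of $\gamma$, and so converges. Hence $\Phi_\gamma$ epi-converges to a convex
lower semicontinuous $\Phi\ge0$ with $\Phi(0)=0$.

The convex sets $K_\gamma=\{\Phi_\gamma\le1\}$ contain $0$, and $K_\gamma-K_\gamma$ lies between two
fixed balls. The outer ball and convexity give $\Phi_\gamma(p)\ge\|p\|/C-1$, so $\Phi$ has bounded
sublevel sets. Any Hausdorff limit point $K$ of $(K_\gamma)$ lies in $\{\Phi\le1\}$, and $K-K$ contains
the inner ball. Being convex, $K$ has nonempty interior.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:knothe}]
Let $\alpha,\alpha'$ be compactly supported probability measures with continuous densities on a
Euclidean space. By \cite{Brenier}, there is a convex function $u$ whose gradient carries $\alpha$ to
$\alpha'$, and this gradient is unique $\alpha$-a.e. We may take $u$ finite, with all subgradients in
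the convex hull of the support of $\alpha'$, by keeping only the affine minorants with slopes in that
set. If $u'$ does the same from $\alpha'$ to $\alpha$, then $\nabla u'\circ\nabla u$ is the identity
$\alpha$-a.e. The Alexandrov Hessians at corresponding points are inverse to each other, $\alpha$-a.e.\
\cite[Theorems 4.4 and A.1]{McCann}.

Write $x_{<j}=(x_1,\dots,x_{j-1})$, and let $\mathcal C_j$ be the projection of $\mathcal C$ on the first
$j$ summands. Suppose that $N_{<j}$ and $N'_{<j}$ have been constructed, take values in
$\mathcal C_{j-1}$, and satisfy (i)--(iii) for $A_{<j}$ and $A'_{<j}$. Let $\mathcal D(x_{<j})$ be the
fiber of $\mathcal C_j$ over $N_{<j}(x_{<j})$. It is nonempty, compact and convex.

Suppose that the densities of $A_{<j}$ at $x_{<j}$ and of $A'_{<j}$ at $N_{<j}(x_{<j})$ are positive.
This holds for $\law(A_{<j})$-a.e.\ $x_{<j}$. Let $\alpha,\alpha'$ be the corresponding conditional laws
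of $A_j,A_j'$. Consider the convex functions $u$ with $u(0)=0$, with subgradients in
$\mathcal D(x_{<j})$, and whose gradient carries $\alpha$ to $\alpha'$. They form a nonempty set, compact
for locally uniform convergence, and these sets are the sections of a Borel set. So $u$ can be
chosen as a Borel function of $x_{<j}$ \cite[Theorem 18.18]{Kechris}. Let $N_j(x_{<j},\cdot)$ be its
subgradient of least norm. For the remaining $x_{<j}$, let $N_j(x_{<j},\cdot)$ be constant, equal to the
point of least norm of $\mathcal D(x_{<j})$.

Define $N_j'$ symmetrically. Since $N_{<j}$ and $N'_{<j}$ are a.s.\ inverse to each other, the two
constructions a.s.\ use the same pair $\alpha,\alpha'$. The facts in the first paragraph give (i)--(iii)
for the first $j$ components, which completes the induction.
\end{proof}

\end{document}
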